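# Bayesian Hidden Markov Models Are Consistent for Every Stationary Ergodic Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

We place a symmetric Dirichlet prior on the parameters of an edge-emitting Hidden Markov Model and a prior $(w_K)$ on its number of states. We prove that, if the $w_K$ are positive and $w_{K+1}/w_K$ is bounded, the posterior converges almost surely to the law of *every* stationary ergodic source on a finite alphabet. Poisson, geometric and power law weights all qualify. No complexity penalty, sieve, positivity or mixing assumption is needed. The main step is an inequality between the marginal likelihoods of $K$ and $K-1$ states. It implies that after $n$ observations the posterior uses $o(\sqrt n)$ states, unless the source is white noise. For sources with finite past-future information we also obtain consistency of the entropy rate and, for stationary codings of i.i.d. processes among them, consistency in the $\bar d$ distance. Finally, we show that the regularity condition on the weights cannot be dropped.

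## 1 Introduction

Suppose that we observe a finite valued process, known only to be stationary and ergodic, and fit Hidden Markov Models (HMMs) to it by Bayes' rule. Kehagias [9] proved that the posterior selects the best models of a countable list. In his theorem all models have the same number of states and uniformly positive probabilities. An infinite list must also have a gap between good and bad models. The selected model is in general still wrong. On the other hand, Künsch, Geman and Kehagias [10] showed that HMMs with arbitrarily many states approximate every stationary process. It is natural to ask whether Bayes' rule, given all HMMs and an ordinary prior, finds the source itself. We show that it does. Our results are the following.

1. The posterior is almost surely consistent at every stationary ergodic source (Theorem 1).
2. The posterior number of states is $o(\sqrt n)$, however slowly the prior on that number decays (Theorem 2).
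3. Under a mild condition on the memory of the source, the entropy rate is recovered as well. For stationary codings of i.i.d. processes this gives $\bar d$ consistency (Theorem 3).
4. With sufficiently irregular weights, the same posterior converges along a subsequence to white noise (Theorem 4).

For independent data, priors that are consistent at every distribution go back to Freedman [7], and natural priors can fail [5]. For ergodic data, mixtures of Markov chains give universal codes and predictors [15]. These results concern average log loss, which does not determine the law of the fitted model. The Bayesian HMM results of Gassiat and Rousseau [8] and Vernet [21] assume that the source is an HMM and that its number of states is known or bounded. For other sources, maximum likelihood has been studied in a fixed family [6], over a slowly growing sieve [10], and with a penalty under exponential mixing [11]. The general posterior convergence theorems of Shalizi [18] and Mildner [13] have hypotheses that link the prior to the source. Consistent non-Bayesian estimators of ergodic processes are classical [4, 14, 19]. To our knowledge, consistency of an unpenalized HMM posterior at all ergodic sources is new.

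There are two difficulties. First, the stationary law of a nearly reducible model can be unrelated to the data that the model fits. This already causes trouble for a bounded number of states [8]. We control it uniformly in $K$ with Sabot's time reversal lemma [16].

Second, the Dirichlet prior acts like a number of order $K^2$ of fictitious transitions. These contaminate the stationary law unless $K^2=o(n)$. A Poisson prior charges only $e^{-o(n)}$ for $K\asymp\sqrt n$, so the usual exponential estimates [1] do not exclude this range. We show that the marginal likelihood excludes it, by removing one lightly used state. Merging states to raise the posterior is a known search heuristic [20]. Our removal combines a partial merge with a rerouting of the remaining visits, and gives an inequality for every data string.

Section 2 contains definitions and Section 3 the classification rule. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

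## 2 Preliminaries

The alphabet is $\Omega=\{1,\dots,L\}$, with $L\ge2$. A stationary process is identified with its probability function $p$ on words. We call $p$ *white noise* if $p(z)=L^{-|z|}$ for every word $z$. Let $H_k$ be the conditional entropy of a symbol given the preceding $k$ symbols, and let $H(p)=\lim H_k$. Logarithms are natural.

An HMM with $K$ states has *edges* $e=(i,j,a)$, where $i,j\le K$ and $a\in\Omega$. Its parameter is $\theta=(K,P)$, where
$$P_{(i,j,a)}=\mathrm{Prob}(X_t=j,\ Y_t=a\mid X_{t-1}=i).$$
A transition matrix $P$ and an emission matrix $Q$, as in [9], give the special case $P_{ij}Q_{ja}$. Conversely, taking $(X_t,Y_t)$ as the state converts our models to that form.

For any array indexed by edges we write $P_{ij}=\sum_aP_{(i,j,a)}$ and $P_{iS}=\sum_{j\in S}P_{ij}$, and similarly for two sets of states. An edge is *at* $i$ if it leaves or enters $i$.

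Let $p_i^\theta$ be the output law when $X_0=i$. For positive $P$, let $\pi$ be the stationary vector of $(P_{ij})$, and let $p^\theta=\sum_i\pi_ip_i^\theta$. We call a source a *finite HMM* if it is a stationary output of some $\theta$, with zero entries allowed.

The distance $\bar d(p,q)$ is the least probability of disagreement at time zero among stationary couplings of $p$ and $q$. A process $p$ is *finitely determined* if convergence of ergodic processes to $p$, both in word probabilities and in entropy rate, implies convergence in $\bar d$. These processes are exactly the stationary codings of i.i.d. processes [19].

## 3 The Classification Rule

Fix $\alpha>0$ and put $\kappa=KL\alpha$. The prior draws $K$ with probability $w_K$. It then draws the $K$ rows of $P$ independently from the Dirichlet$(\alpha,\dots,\alpha)$ law on $KL$ coordinates. Call this law of $P$ $\rho_K$. For $\alpha=1$ it is the uniform distribution.

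As in [9], the initial state is uniform. The likelihood and marginal likelihoods of $y=y_1\dots y_n$ are
$$\ell(\theta)=\frac1K\sum_ip_i^\theta(y),\qquad M_K(y)=\int\ell\,d\rho_K,\qquad M(y)=\sum_Kw_KM_K(y).$$
Write $\mathbb M$ for the joint prior law of $(\theta,X,Y)$, and $\Pi_n$ for the conditional law of $(\theta,X_0,\dots,X_n)$ given $y$. The posterior of $\theta$ obeys the recursion of [9]:
$$f_0(j)=\frac1K,\qquad f_t(j)=\sum_if_{t-1}(i)P_{(i,j,y_t)},\qquad \Pi_t(d\theta)\propto\frac{\sum_jf_t(j)}{\sum_jf_{t-1}(j)}\,\Pi_{t-1}(d\theta).$$
Given disjoint Borel classes $\mathcal C_1,\mathcal C_2,\dots$ of stationary processes, the *Maximum A Posteriori* (MAP) rule selects a class maximizing $\Pi_n(p^\theta\in\mathcal C_j)$.

Let $N_e$ be the number of uses of $e$ up to time $n$, and let $n_i$ be the number of $t<n$ with $X_t=i$. Given $K$, the hidden path and $y$, the rows of $P$ are independent Dirichlet vectors with parameters $N_e+\alpha$.

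## 4 Convergence of the Posterior

We use the following assumptions. "Almost surely" always refers to the source.

**A** The source $p$ is stationary and ergodic.

**B1** $w_K>0$ for every $K$.

**B2** There is $b<\infty$ such that $w_{K+1}\le b\,w_K$ for every $K$.

**Theorem 1** *Assume A, B1 and B2. Almost surely, for every word $z$ and every $\epsilon>0$,*
$$\Pi_n\big(|p^\theta(z)-p(z)|>\epsilon\big)\longrightarrow0 .$$

**Remark:** If $p$ is an interior point of $\mathcal C_j$ in the weak topology, the MAP rule therefore selects $\mathcal C_j$ from some time on, almost surely.

**Theorem 2** *Assume A, B1 and B2, and suppose that $p$ is not white noise. Almost surely, for every $\epsilon>0$,*
$$\Pi_n(K^2>\epsilon n)\longrightarrow0 .$$

**Remark:** White noise is set apart because a very large model drawn from the prior imitates it. It is also the exceptional source in Bayesian Markov order estimation [3]. Theorem 1 includes it.

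The next result needs two further assumptions.

**C1** $k\,(H_k-H(p))\to0$.

**C2** There is $\beta\ge2$ such that $w_K\ge\exp(-K^\beta)$ for all large $K$.

**Theorem 3** *Assume A, B1, B2, C1 and C2. For every $\epsilon>0$,*
$$\Pi_n\big(|H(p^\theta)-H(p)|>\epsilon\big)\longrightarrow0\quad\text{in probability}.$$
*If $p$ is also finitely determined, then $\Pi_n(\bar d(p^\theta,p)>\epsilon)\to0$ in probability.*

**Remark:** The mutual information between past and future is $\sum_k(H_k-H(p))$. Its terms decrease, so C1 holds whenever it is finite. Some restriction on the source is necessary for the last assertion, since no estimator is $\bar d$ consistent at all ergodic sources [14].

**Theorem 4** *Assume A, and suppose that $p$ is not a finite HMM. There are weights satisfying B1, and times $n_j\to\infty$, such that almost surely, for every word $z$ and every $\epsilon>0$,*
$$\Pi_{n_j}\big(|p^\theta(z)-L^{-|z|}|>\epsilon\big)\longrightarrow0 .$$

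**Remark:** Thus full support of the prior is not enough. What B2 provides is that a model with one state fewer is always available at a bounded prior cost.

## 5 Examples

Every positive decreasing sequence of weights satisfies B1 and B2. Poisson, geometric and power law weights satisfy B1, B2 and C2.

Theorems 1 and 2 apply to codings of irrational rotations, to processes with forbidden words, and to processes that mix arbitrarily slowly. Theorem 3 applies to every ergodic finite HMM, with no bound on its number of states, because its past-future information is at most $\log K$.

Finally, take a finite list of positive HMMs. Let $\mathcal C_j$ consist of the sources for which the $j$-th model has strictly smaller cross entropy than the others. The logarithm of a model's conditional probability given the past is a uniform limit of functions of finitely many symbols [9, Lemmas 6 and 8]. Hence these classes are weakly open, and Theorem 1 applies to them. The same posterior serves for all such lists at once.

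## 6 Conclusions

A Dirichlet HMM with an ordinary prior on its size learns every stationary ergodic source. The bound on model size that this requires is enforced by the marginal likelihood itself.

Two questions remain open. Our removal inequality uses the joint Dirichlet prior on the next state and symbol. We have not proved it for separate priors on transition and emission matrices. We also do not know whether entropy consistency holds without C1.

## A Appendix: Proof of Theorems

In Lemmas 5–9, the constants $C,c>0$ depend only on $\alpha$ and $L$. Later they may depend on other fixed quantities, but never on $n$ or $K$. Gamma variables have scale one.

Fix $n$ and $y$. A bar denotes expectation over the hidden path, given $\theta$ and $y$. For an edge $e$ leaving $i$, put
$$d_i=\bar n_i+\kappa,\qquad g_e=d_iP_e,\qquad r_e=(\bar N_e-2g_e)_++(g_e-2\bar N_e)_+ .$$
With constants $C_0$ and $c_0\le1$ to be fixed in Lemma 6, call $\theta$ *regular* if the following hold for every state $i$ and symbol $a$.

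**R1** $\sum_{e\text{ at }i}r_e^6\le C_0K$.

**R2** At most $K/10$ of the edges $(i,j,a)$, and at most $K/10$ of the edges $(j,i,a)$, have $g_e<c_0$.

The central estimate is the following.

**Lemma 5** *There are $\tau,\eta_0\in(0,1)$, depending only on $\alpha$ and $L$, with this property. Let $\Theta_{K,k}$ be the set of regular $K$-state models such that*
$$\sum_i\min(\bar n_i,K)\le\eta_0K^2\qquad\text{and}\qquad\#\{i:\bar n_i>\tau K\}\ge k .$$
*Then, for all $n,y,k$ and all $K\ge C$,*
$$\int_{\Theta_{K,k}}\ell\,d\rho_K\le C\exp(-ck)\,M_{K-1}(y).$$

We prove it after three auxiliary lemmas.

**Lemma 6** *The constants $C_0,c_0$ can be chosen so that $\Pi_n(\theta\text{ is not regular}\mid K)\le C/K$ whenever $n\le K^3$.*

**Proof:** Condition on the path. Write $P_e=\gamma_e/\gamma_i$, where the $\gamma_e$ are independent Gamma$(N_e+\alpha)$ variables and $\gamma_i$ is the row sum. Define $\tilde g_e,\tilde r_e$ like $g_e,r_e$, using the actual counts.

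Outside an event of probability $C\exp(-cK)$, all the ratios $\gamma_i/(n_i+\kappa)$ lie in $[0.9,1.1]$. Then
$$\tilde g_e\ge0.9\gamma_e,\qquad \tilde r_e\le(N_e-1.8\gamma_e)_++(1.2\gamma_e-2N_e)_+ .$$
Each moment of the last expression is bounded uniformly in $N_e$. Put $\psi(g)=(1-g/(2c_0))_+$, and choose $c_0$ so that $E\psi(0.9\gamma_e)\le1/100$ for every value of $N_e$.

A sum $Z$ of $O(K)$ independent variables with bounded fourth moments satisfies $E(Z-EZ-K/100)_+\le C/K$. On the exceptional event, all our quantities are bounded by a polynomial in $K$. Hence, for suitable $C_0$,
$$E\Big[\sum_i\Big(\sum_{e\text{ at }i}\tilde r_e^6-\frac{C_0K}2\Big)_++\sum_{\mathcal E}\Big(\sum_{e\in\mathcal E}\psi(\tilde g_e)-\frac K{50}\Big)_+\Big]\le C,$$
where $\mathcal E$ runs over the $2KL$ families of edges in R2.

For fixed $P$, the bracket is convex in the counts. Average over the path and apply Jensen's inequality given $\theta$. This gives the same bound, under $\Pi_n(\cdot\mid K)$, with the tildes removed. The bracket is then at least $cK$ at every nonregular $\theta$, and Markov's inequality finishes the proof. •

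We next define the partial merge. Let $G=(G_e)$ be independent Gamma$(\alpha)$ variables. Normalizing by the row sums $G_i$ gives $P\sim\rho_K$, independent of those sums.

Fix distinct states $u,v$ and a set $I$ of edges at $v$. Let $\chi$ be the map that renames $v$ as $u$. For each edge $f$ not at $v$, set
$$G'_f=G_f+\frac23\sum_{e\in I,\ \chi(e)=f}G_e .$$
Normalizing $G'$ gives a model $\theta'$ with $K-1$ states.

**Lemma 7** *There is $c_1=c_1(\alpha)\in(0,1]$ such that*
$$E\Big[\ell(\theta')\,c_1^{|I|}\exp\Big(\frac16\sum_{e\in I}G_e\Big)\Big]\le M_{K-1}(y).$$

**Proof:** Under the weight $\exp(G_e/6)$, the density of $G_f+\frac23G_e$ at $s$, divided by the Gamma$(\alpha)$ density, is
$$\frac1{\Gamma(\alpha)}\int_0^{3s/2}\Big(1-\frac{2t}{3s}\Big)^{\alpha-1}t^{\alpha-1}\exp(-t/6)\,dt .$$
The range $t\le3s/4$ contributes at most $C$, and the rest at most $Cs^\alpha\exp(-s/8)$. So the ratio is bounded by a constant $1/c_1$. Apply this bound to the edges of $I$ one at a time, conditioning on the other variables. •

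The third lemma bounds the cost of steering a path away from $v$. Let $\mu$ be a strictly positive, possibly inhomogeneous, Markov law on paths $x_0,\dots,x_n$. Let $U$ be a nonempty set of states with $v\notin U$.

A *run* is a maximal time interval on which the path equals $v$. For every interval $J$, declare certain values of the path at its one or two neighboring times to be *bad*. These values must differ from $v$. Let $\mathcal R(x)$ be the set of runs of $x$ with bad neighbors, and put
$$o_J(x)=\frac{\mu(X_J\equiv v\mid X_{J^c}=x_{J^c})}{\mu(X_J\in U^J\mid X_{J^c}=x_{J^c})}.$$
This ratio depends only on the neighbors of $J$. Draw $X\sim\mu$. Independently resample each $J\in\mathcal R(X)$ from $\mu$, conditioned on the path outside $J$ and on taking values in $U$. Call the result $X'$ and its law $\nu$.

**Lemma 8** *If $o_J\le16^{-|J|}$ whenever the neighbors of $J$ are bad, then*
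$$\mathrm{KL}(\nu\|\mu)\le E|\mathcal R(X)|+C\,E\sum_{J\in\mathcal R(X)}4^{|J|}o_J(X).$$

**Proof:** Let $q_J(x')=o_J(x')$ if the neighbors of $J$ in $x'$ are bad and $x'_J\in U^J$. Otherwise let $q_J(x')=0$. The definition of $o_J$ gives
$$E_\mu q_J=\mu(J\in\mathcal R),\qquad E_\mu q_J^2=E_\mu\big[1\{J\in\mathcal R\}\,o_J\big].\tag{1}$$

No run contains a neighbor of another run. So, if resampling a family $\mathcal J$ of bad runs can turn $x$ into $x'$, the Markov property gives
$$\mu(x)\,\mathrm{Prob}(x'\mid x)=\mu(x')\prod_{J\in\mathcal J}q_J(x').\tag{2}$$
The pair $(x',\mathcal J)$ determines $x$. Summing over $\mathcal J$ gives $\nu\le\mu\prod_J(1+q_J)$, and hence $\mathrm{KL}(\nu\|\mu)\le\sum_JE_\nu q_J$.

Write $J'\sim J$ if $J'$ meets $J$ or a neighbor of $J$. Only the resampling of such runs affects $q_J$. Applying (2) to these runs alone, we get
$$E_\nu q_J\le E_\mu\Big[q_J\prod_{J'\sim J}(1+q_{J'})\Big].$$
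At most $|J|+l+1$ intervals of length $l$ satisfy $J'\sim J$. Hence $\sum_{J'\sim J}q_{J'}\le|J|/4$, and
$$E_\nu q_J\le E_\mu q_J+\exp(|J|/4)\sum_{J'\sim J}E_\mu[q_Jq_{J'}].$$
Now use $q_Jq_{J'}\le2^{|J|-|J'|}q_J^2+2^{|J'|-|J|}q_{J'}^2$ and sum the geometric series in the lengths. This gives
$$\sum_JE_\nu q_J\le\sum_JE_\mu q_J+C\sum_J4^{|J|}E_\mu q_J^2 .$$
The lemma follows from (1). •

**Proof of Lemma 5** We choose a large constant $D$ and set $\tau=D^{-5}$. We then choose $\eta_0\le\tau/10$ small, and finally take $K$ large. Until the last line, $C$ and $c$ do not depend on these choices.

Fix $G$ whose normalization $\theta$ lies in $\Theta_{K,k}$ and whose row sums all lie in $[0.99\kappa,1.01\kappa]$. Let $B=\{i:\bar n_i>\tau K\}$ be the set of *busy* states, and let $S$ be its complement. Then $k\le|B|\le K/10$, and $d_i\le2\kappa$ on $S$. Fix distinct $u,v\in S$.

*Step 1: choice of the edges to merge.* We use a penalized threshold of the kind familiar in sparse estimation [2]. Order the $m=(2K-1)L$ edges at $v$ so that $g_{(1)}\ge\dots\ge g_{(m)}$. Put $\Lambda(s)=s\log(3m/s)$ and $\Lambda(0)=0$. Let $s$ be the largest integer in $[0,m]$ with
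$$g_{(1)}+\dots+g_{(s)}\ge D\Lambda(s).$$
Let $I_0$ consist of these $s$ edges. Let $I$ be $I_0$ together with the $L$ loops at $v$, and put $\Delta=\sum_{e\in I}g_e$.

We have $\sum_{e\text{ at }v}\bar N_e\le2\bar n_v+1\le3\tau K$. By R1 and Hölder's inequality,
$$Ds\le\sum_{e\in I_0}g_e\le6\tau K+s^{5/6}(C_0K)^{1/6}.$$
Therefore $s+1\le CKD^{-6}$. Maximality of $s$ gives $g_{(1)}+\dots+g_{(s+1)}\le D\Lambda(s+1)$, and also $g_{(l)}\le D\log(3m/l)$ for $l>s$. For large $D$ it follows that, among the edges at $v$,
$$\max(\Delta,g_{(1)})\le KD^{-4},\qquad g_eg_f\le KD^{-3}\ \text{ if }e\notin I,\qquad\sum_{e\notin I}g_e^3\le CD^3K.\tag{3}$$

To any $s$-subset $I_0$ of the edges at $v$, assign the weight $\lambda(I_0)=c_1^{|I|}2^{-s-1}\binom ms^{-1}$. The factors $2^{-s-1}\binom ms^{-1}$ sum to at most one over all subsets. For the subset we have selected,
$$-\log\lambda(I_0)\le C+C\Lambda(s)\le C+C\Delta/D.\tag{4}$$

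*Step 2: rerouting.* Apply Lemma 8 to the law $\mu$ of the hidden path given $\theta$ and $y$, with $U=S\setminus\{u,v\}$. Declare a run bad if its entering edge or its leaving edge is not in $I$.

Consider a run of length $l$, entered from state $i$ by $e$ and left by $f$. The product of its edge probabilities is at most
$$\frac{g_e}{d_i}\Big(\frac{g_{(1)}}\kappa\Big)^{l-1}\frac{g_f}\kappa .$$
By R2, we can choose $l$ replacement states in $U$ successively, with at least $K/2$ choices each time, so that all $l+1$ new edges have $g\ge c_0$. These replacements have total weight at least $(K/2)^l(c_0/d_i)(c_0/(2\kappa))^l$. Hence
$$o_J\le C\,\frac{g_eg_f}K\,(CD^{-4})^{l-1}.$$
For a run containing time $0$ or $n$, the same argument gives this bound with the missing $g$ read as $1$. By (3), the hypothesis of Lemma 8 holds for large $D$, and $4^lo_J\le Cg_eg_f/K$. The two possible end runs contribute at most $2$ to the sum in that lemma.

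Put $\Sigma_Z=\sum_{e\in Z}\bar N_eg_e^2$. Since $\bar N_eg_e^2\le3g_e^3+r_e^3$, R1 and (3) give
$$\Sigma_{I^c}\le CD^3K,\qquad\Sigma_{I\cup I^c}\le CD^3K+3\Delta^3,$$
where complements are taken among the edges at $v$. By Cauchy–Schwarz, the expected sum of $g_eg_f$ over the other bad runs is at most $2(\Sigma_{I^c}\Sigma_{I\cup I^c})^{1/2}$. Using $\Delta\le KD^{-4}$, we obtain
$$\mathrm{KL}(\nu\|\mu)\le E|\mathcal R|+CD^3+CD^{-1/2}\Delta.\tag{5}$$

*Step 3: the likelihood after merging.* Let $\phi(e)=1$ for edges not at $v$, $\phi(e)=2/3$ for $e\in I$, and $\phi(e)=0$ otherwise. Let $\omega(i)=\log(G_i/G'_{\chi(i)})$.

Expand the products of the $G'_f$ in $\ell(\theta')$, and keep only the terms that form paths of the $K$-state model. Writing $e_t$ for the edge used at time $t$, we get
$$\frac{\ell(\theta')}{\ell(\theta)}\ge E_\mu e^{V},\qquad V=\sum_{t=1}^n\big[\log\phi(e_t)+\omega(X_{t-1})\big].$$
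By Jensen's inequality, the logarithm of the right side is at least $E_\nu V-\mathrm{KL}(\nu\|\mu)$.

Put $a_i=\sum_{e:i\to v}(1-\phi(e))P_e\ge0$. For edges leaving $v$ we have $G_e\le1.01g_e$. The inequality $\log x\ge1-1/x$ and the bounds on the row sums now give
$$\omega(i)\ge a_i\ \ (i\ne u,v),\qquad\omega(u)\ge a_u-\Delta/\kappa,\qquad\omega(v)\ge-0.1 .$$

Every edge at $v$ used by $X'$ lies in $I$. Each remaining visit to $v$ therefore lowers $V$ by at most $2\log(3/2)+0.1<1$. The number of remaining visits, plus $|\mathcal R|$, is at most $n_v+1$. The path is unchanged at times when $X_t\ne v$, and the replacement states have $\omega\ge0$. Together with (5), this gives
$$\log\frac{\ell(\theta')}{\ell(\theta)}\ge-\bar n_v+\sum_{i\ne v}\bar n_ia_i-CD^3-CD^{-1/2}\Delta .$$

For $i\in B$ we have $a_i\ge P_{iv}/3$. For an edge $e$ leaving $i\in S$ we have $\bar n_iP_e\le C\tau g_e$. Thus, with $W_v=\sum_{i\in B}\bar n_iP_{iv}$,
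$$\sum_{i\ne v}\bar n_ia_i\ge\sum_{i\in S}\bar n_iP_{iv}+\frac13W_v-C\tau\Delta .$$
Moreover,
$$\sum_{e\in I}G_e+W_v\ge\Delta/3 .$$
Indeed, $G_e\ge g_e/3$ if $e$ leaves a state of $S$, while $G_e+\bar n_iP_e\ge0.99g_e$ if $e$ leaves $i\in B$.

Let $Z_{u,v,I_0}=\lambda(I_0)\exp(\frac16\sum_{e\in I}G_e)\,\ell(\theta')$. Combine the last three displays with (4). For large $D$, the gain $\Delta/18$ exceeds all the error terms containing $\Delta$. So, for the selected $I_0$,
$$\log\frac{Z_{u,v,I_0}}{\ell(\theta)}\ge-\bar n_v+\sum_{i\in S}\bar n_iP_{iv}+\frac16W_v-CD^3.\tag{6}$$

*Step 4: averaging over $v$.* Put
$$\mathcal A=\sum_{i\in S}\bar n_iP_{iB},\qquad\mathcal B=\sum_{i\in B}\bar n_iP_{iS}.$$
The first three terms on the right of (6), summed over $v\in S$, equal $\mathcal B/6-\mathcal A$.

By R2, $g_{iS}\ge c_0K/2$ for every $i$. Hence
$$\bar n_iP_{iS}=\frac{\bar n_i}{\bar n_i+\kappa}\,g_{iS}\ge c\min(\bar n_i,g_{iS}),$$
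and so $\mathcal B\ge c\tau K|B|$. By R1, $\bar N_{iS}\le2g_{iS}+CK\le Cg_{iS}$. Also $\bar N_{iS}\le\bar n_i$, so $\bar N_{BS}\le C\mathcal B$. Crossings of a cut alternate in direction, which gives $\bar N_{SB}\le C\mathcal B+1$.

For $i\in S$ put $\sigma_i=\bar n_i/d_i$. Then $\sigma_i\le C\tau$ and $\sum_{i\in S}\sigma_i^2\le C\eta_0K$. Use $g_e\le2\bar N_e+r_e$, and then Cauchy–Schwarz with R1 at each busy state:
$$\mathcal A=\sum_{i\in S}\sigma_ig_{iB}\le C\tau(\mathcal B+1)+C\sqrt{\eta_0}\,K|B| .$$
Fix $D$ large and then $\eta_0$ small. We obtain $\mathcal B/6-\mathcal A\ge\mathcal B/12-1\ge c\tau Kk-1$.

Now define, for every $G$,
$$\Psi(G)=\frac1{K(K-1)}\sum_{u\ne v}\ \sum_{I_0}Z_{u,v,I_0},$$
summing over all pairs of states and all subsets of the edges at $v$. Lemma 7 gives $E\Psi\le M_{K-1}(y)$.

For the $G$ fixed above, at least half of the pairs lie in $S$. By (6) and the arithmetic-geometric mean inequality,
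$$\Psi(G)\ge\tfrac12\,\ell(\theta)\exp(c\tau k-CD^3).$$
The condition on the row sums is independent of $P$ and has probability at least $1/2$. Taking expectations proves the lemma. •

The next lemma compares the stationary vector of a fitted model with its hidden path.

**Lemma 9** *For every $\epsilon>0$ there is $R=R(\epsilon,\alpha,L)$ such that, given any $K$, $y$ and hidden path, with posterior probability at least $1-\epsilon$,*
$$\pi_i\le R\,\frac{n_i+\kappa}{n+K\kappa}\qquad\text{for all }i .$$

**Proof:** We use Sabot's lemma [16]; see [17, Lemma 3]. Suppose that a stochastic matrix has independent Dirichlet rows with positive parameters $a_{ij}$, and that $\sum_ja_{ij}=\sum_ja_{ji}=a_i$ for each $i$. Then the reversed matrix $\check P_{ji}=\pi_iP_{ij}/\pi_j$ has independent Dirichlet rows with parameters $\check a_{ji}=a_{ij}$.

Close the hidden path into a cycle by setting $a_{ij}=N_{ij}+L\alpha+1\{(i,j)=(X_n,X_0)\}$. These parameters are balanced. First suppose that they are the parameters of $(P_{ij})$. With $\varphi_i=\log(\pi_i/a_i)$, we have
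$$\varphi_i-\varphi_j=\log\frac{a_j\check P_{ji}}{a_{ij}}-\log\frac{a_iP_{ij}}{a_{ij}}.\tag{7}$$

If $\gamma$ is Gamma$(s)$ with $s\ge L\alpha$, then $E\log^2(\gamma/s)\le C/s$. Represent $P$ by independent Gamma variables. Then $\log(a_iP_{ij}/a_{ij})=\xi_{ij}-\xi_i$, where the $\xi_{ij}$ are independent with bounded second moments, and $E\sum_i\xi_i^2\le C$. Each row or column average of $(\xi_{ij})$ has bounded mean and variance at most $C/K$. So the largest of these averages, in absolute value, has bounded second moment. By Sabot's lemma, the same statements hold for $\check P$.

Averaging (7) over $j$ therefore gives
$$E\max_i\Big|\varphi_i-\frac1K\sum_j\varphi_j\Big|^2\le C .$$
When this maximum is at most $t$, we have $\pi_i\le e^{2t}a_i/\sum_ja_j$ for all $i$. Since $a_i\le C(n_i+\kappa)$, the claim holds for the balanced law.

The true posterior has density $(EP_{ij})/P_{ij}$ relative to the balanced law, where $(i,j)=(X_n,X_0)$ and the mean is under the true posterior. By the same Gamma estimate, this density exceeds $e^t$ with true probability at most $C/t^2$. So an event of balanced probability $\delta$ has true probability at most $C/t^2+e^t\delta$. Choose $t$ large, and then $\delta$ small. •

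From now on assume A and B1. Call a sequence of events $E_n$, concerning $(\theta,X,Y)$ up to time $n$, *negligible* if $\Pi_n(E_n)\to0$ almost surely. The following is a version of a standard argument [1].

**Lemma 10** *(a) If $\mathbb M(E_n)\le e^{-cn}$ for large $n$, then $E_n$ is negligible.*

*(b) If $p$ is a finite HMM, the bound $\mathbb M(E_n)\le e^{-c\sqrt n}$ suffices.*

*(c) Under C1 and C2, the bound $\mathbb M(E_n)\le e^{-cn/\log n}$ implies $E_p\Pi_n(E_n)\to0$.*

**Proof:** Let $\theta^0=(K^0,P^0)$, with zeros allowed, and let $K\ge K^0$. Extend $P^0$ by zeros and put $\delta=1/(2nKL)$. If $G_e\in[P^0_e+\delta,P^0_e+2\delta]$ in the first $K^0$ rows, then $P_e\ge P_e^0/(1+1/n)$ in these rows. Each constraint has probability at least $\delta^C$. Thus, for $n\ge2$,
$$M_K(y)\ge(nK)^{-CK^0K}\,\ell(\theta^0).\tag{8}$$

The order $k$ Markov approximation of $p$ is an HMM with $L^k$ states. Apply (8) to it, use the ergodic and Shannon–McMillan–Breiman theorems, and let $k\to\infty$. This gives $p(y)/M(y)\le e^{o(n)}$ almost surely. If $p$ is a finite HMM, (8) gives $p(y)/M(y)\le n^C$.

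The ratio $\mathbb M(E_n,Y=y)/p(y)$ has $p$-mean at most $\mathbb M(E_n)$. By Borel–Cantelli, it is eventually at most $n^2\mathbb M(E_n)$. Multiplying by $p(y)/M(y)$ proves (a) and (b).

For (c), take $k=\lfloor\log n/(2\beta\log L)\rfloor$. By (8), C1 and C2, the divergence between the laws of $n$ symbols satisfies
$$\mathrm{KL}(p\|M)\le n(H_k-H(p))+C\sqrt n\log n=o(n/\log n).$$
Attach the same conditional law $\Pi_n$ to both measures. The data processing inequality gives $E_p\Pi_n(E_n)\cdot\log(1/\mathbb M(E_n))\le\mathrm{KL}(p\|M)+\log2$. •

Let $T$ be a set of paths of $m$ edges, and let $p_i^\theta(T)$ be its probability starting from $i$. Let $\hat p_n(T)$ be $1/n$ times the number of $t\in[0,n-m]$ such that the $m$ edges following time $t$ form a path in $T$. A set of words is identified with the set of paths that emit them.

**Lemma 11** *If $m\le\eta n$, then under any fixed model $\theta$, outside an event of probability $2m\exp(-\eta^2n/(2m))$,*
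$$\Big|\hat p_n(T)-\sum_i\frac{n_i}n\,p_i^\theta(T)\Big|\le2\eta .$$

**Proof:** Split the times $t\le n-m$ into residue classes modulo $m$. In each class, the indicators minus $p_{X_t}^\theta(T)$ form at most $n/m$ martingale differences bounded by one. Apply Azuma's inequality with deviation $\eta n/m$. The omitted times contribute at most $m/n$. •

Since this holds for each fixed $\theta$, it also holds under $\mathbb M$ when $T$ depends on $\theta$.

**Lemma 12** *For each $\zeta\in(0,1)$ there are $\zeta',c>0$ and a set of states $F=F(\theta)$ with the following properties. For large $K$ and every $s>0$, $\rho_K(|F|\ge s)\le e^{-cKs}$. If $|F|\le\zeta'K$, then for all $i\notin F$ and all words $z$,*
$$p_i^\theta(z)\ge\big((1-\zeta)/L\big)^{|z|}.$$

**Proof:** Let $F$ consist of the states $i$ for which $\sum_{j\notin Z}P_{(i,j,a)}<(1-\zeta)/L$ for some symbol $a$ and some set $Z$ of at most $\zeta'K$ states.

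Take $\zeta'\le\zeta/4$. For a fixed $Z$, Chernoff bounds for Gamma sums give probability at most $Ce^{-c'K}$, where $c'$ depends on $\zeta$ but not on $\zeta'$. For small $\zeta'$ there are at most $e^{c'K/2}$ sets $Z$. The rows are independent, so
$$\rho_K(|F|\ge s)\le(CKe^{-c'K/2})^{\lceil s\rceil}.$$
For the last assertion, take $Z=F$ and sum over the paths that avoid $F$. •

**Lemma 13** *Suppose that $p$ is not a finite HMM, and fix $k$. There are $\eta_1,c>0$ and sets $\mathcal Y_n\subset\Omega^n$, almost surely containing $y$ for all large $n$, with this property. For large $n$, under any model with $K\le n$, the probability is at most $e^{-cn}$ that $Y\in\mathcal Y_n$ and some set $B$ of at most $k$ states has $\sum_{i\notin B}n_i<\eta_1n$.*

**Proof:** Let $Q$ be a nonnegative edge array on $k$ states with row sums at most one. Let $Z_Q(z)$ be the total weight of the paths that emit $z$, summed over all starting states.

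Suppose that $p(z)\le Z_Q(z)$ for every $z$. Increase $Q$ to a stochastic array. Then $p$ is absolutely continuous with respect to the output of that model, started uniformly. The word frequencies of this output converge almost surely to the stationary output of one of the recurrent classes. By ergodicity, $p$ is one of these outputs, contrary to the hypothesis.

By compactness, there are therefore $\eta>0$ and a finite set of words, of lengths at most $m$, such that each $Q$ has $p(z)\ge Z_Q(z)+4\eta$ for one of these words. Let $\mathcal Y_n$ require $\hat p_n(z)\ge p(z)-\eta$ for all of them.

For each set $B$, let $Q$ be the restriction of $P$ to $B$, padded with zeros. Apply Lemma 11 to the paths inside $B$ that emit the corresponding $z$. There are only polynomially many sets $B$. Outside an exponentially small event, at least $\eta n$ occurrences of $z$ must then have a hidden path that is not contained in $B$. Hence $\sum_{i\notin B}n_i\ge\eta n/(m+1)-1$. •

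**Proof of Theorem 2** Fix $\epsilon>0$ and a small $\eta>0$. Since $p$ is ergodic and differs from white noise, the frequency of some word distinguishes the two. So there are $m$ and $T\subset\Omega^m$ with $p(T)<\eta$ and $|T|\ge\frac34L^m$.

Choose $\zeta$ with $(1-\zeta)^m\ge2/3$, take $F$ from Lemma 12, and put $\delta=\min(\eta,\epsilon\zeta')$. We work on the event $K^2\ge\epsilon n$.

By Lemmas 10 and 12, the event $|F|\ge\delta n/K$ is negligible. Outside it we have $|F|\le\zeta'K$, so $p_i^\theta(T)\ge1/2$ for $i\notin F$. Almost surely $\hat p_n(T)<\eta$ for large $n$. Lemmas 10 and 11 now give, outside a negligible event,
$$K|F|\le\eta n,\qquad\sum_{i\notin F}n_i\le6\eta n.\tag{9}$$

*Case 1: $p$ is a finite HMM.* By Lemmas 12 and 10(b), the event $F\ne\emptyset$ is negligible when $K^2\ge\epsilon n$. If $F=\emptyset$ and $\eta<1/6$, then (9) is impossible. This proves the theorem in this case.

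*Case 2: $p$ is not a finite HMM.* Choose $k$ so that $bC\exp(-ck)\le1/2$, with the constants of Lemma 5. Take $\eta_1$ from Lemma 13, and choose $\eta$ with $8\eta<\min(1,\epsilon\eta_0,\eta_1/2)$.

If $E_n$ is negligible, Markov's inequality shows that $\{\Pi_n(E_n\mid\theta)>t\}$ is negligible for every $t>0$. We may therefore pass from counts to their conditional means. Outside a negligible event, (9) gives
$$\sum_i\min(\bar n_i,K)\le K|F|+\sum_{i\notin F}\bar n_i\le8\eta n\le\eta_0K^2.\tag{10}$$
In particular $K\le n$, because the left side is at least $\min(n,K)$.

By Lemmas 13 and 10, outside a further negligible event, every set $B$ of at most $k$ states has $\sum_{i\notin B}\bar n_i\ge\eta_1n/2$. By (10), the states with $\bar n_i\le\tau K$ have total mean count less than $\eta_1n/2$. So more than $k$ states have $\bar n_i>\tau K$. Together with Lemma 6, this shows that
$$\delta_n=\Pi_n\big(K^2\ge\epsilon n,\ \theta\notin\Theta_{K,k}\big)\longrightarrow0\quad\text{almost surely}.$$

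Put $K_n=\lceil\sqrt{\epsilon n}\,\rceil$. For large $n$ and $j\ge K_n$, Lemma 5 and B2 give
$$\Pi_n(K=j,\ \theta\in\Theta_{j,k})\le\tfrac12\Pi_n(K=j-1).$$
Summing over $j$ yields $\Pi_n(K\ge J)\le\frac12\Pi_n(K\ge J-1)+\delta_n$ for every $J\ge K_n$. Iterating,
$$\Pi_n(K\ge2K_n)\le2^{-K_n}+2\delta_n\longrightarrow0 .$$
Since $\epsilon$ is arbitrary, the theorem follows. •

**Proof of Theorem 1** Fix $z$ and $\epsilon,\epsilon'>0$. Take $R$ from Lemma 9 for the probability $\epsilon'$. When $K^2\le\eta n$ and the conclusions of Lemmas 9 and 11 hold,
$$p^\theta(T)=\sum_i\pi_ip_i^\theta(T)\le R\big(\hat p_n(T)+(2+L\alpha)\eta\big).\tag{11}$$
Choose $\eta$ so that $R(3+L\alpha)\eta\le\epsilon$.

Let $T$ consist of the words of length $m$ in which the frequency of $z$ differs from $p(z)$ by more than $\epsilon$. By ergodicity we can fix $m$ with $p(T)<\eta$. Then $\hat p_n(T)<\eta$ eventually, and (11) gives $p^\theta(T)\le\epsilon$. Since $p^\theta$ is stationary, it follows that $|p^\theta(z)-p(z)|\le2\epsilon$. The exceptional event of Lemma 11 is negligible, so almost surely
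$$\limsup_n\Pi_n\big(K^2\le\eta n,\ |p^\theta(z)-p(z)|>2\epsilon\big)\le\epsilon'.$$

If $p$ is not white noise, the event $K^2>\eta n$ is negligible by Theorem 2. If $p$ is white noise, Lemmas 12 and 10(b) show that $F=\emptyset$ on that event, apart from a negligible part. All words of length $|z|$ then have $p^\theta$-probability at least $((1-\zeta)/L)^{|z|}$. For small $\zeta$ this forces $|p^\theta(z)-p(z)|\le2\epsilon$.

Letting $\epsilon$ and $\epsilon'$ run through a countable set completes the proof. •

**Proof of Theorem 3** Write $h=H(p)$. The entropy rate is at most $1/m$ times the entropy of $m$ symbols, so Theorem 1 gives the required upper bound on $H(p^\theta)$.

For the lower bound, let $0<\epsilon<h$. For any fixed $\delta>0$ it suffices to consider $K^2\le\delta n$. This follows from Theorem 2 unless $p$ is white noise. In that case we may again assume $F=\emptyset$ when $K^2>\delta n$, and the entropy of $Y_1$ given $X_0$, a lower bound for $H(p^\theta)$, is then close to $\log L$.

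Put $m=\lceil2\epsilon^{-1}\log n\rceil$ and
$$T=T(\theta)=\{z\in\Omega^m:\ \max_ip_i^\theta(z)\ge e^{-m(h-\epsilon)}\}.$$
Since $K\le n$, we have $|T|\le e^{m(h-\epsilon/2)}$. Also $mH(p^\theta)$ is at least the entropy of $Y_1\dots Y_m$ given $X_0$, so
$$H(p^\theta)\ge(h-\epsilon)\big(1-p^\theta(T)\big).$$
By Lemma 10(c), the exceptional event of Lemma 11 has posterior probability tending to zero in mean for this $m$. In view of (11), it remains to prove the following. For each $\eta>0$ and all sufficiently small $\delta$,
$$\Pi_n\big(K^2\le\delta n,\ \hat p_n(T)>\eta\big)\longrightarrow0\quad\text{in probability}.\tag{12}$$

We adapt the coding argument of Ornstein and Weiss [14, 19]. For small $\sigma>0$, let $V=\{z\in\Omega^m:p(z)\ge e^{-m(h+\sigma)}\}$. Let $\mathcal T_n$ be the set of $y$ with $p(y)\le e^{-n(h-\sigma)}$ and $\hat p_n(V^c)\le\sigma$. The Shannon–McMillan–Breiman theorem and Markov's inequality give $p(\mathcal T_n)\to1$.

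Fix $\theta$ with $T\neq\emptyset$, and let $q$ be the average of the uniform laws on $T$, $V$ and $\Omega^m$. For each offset $0\le s<m$, cut a string into blocks of length $m$ starting after position $s$. Let $Q_s$ draw these blocks independently from $q$, and the leftover symbols uniformly. If $y\in\mathcal T_n$ and $\hat p_n(T)>\eta$, then
$$-\frac1m\sum_s\log Q_s(y)\le n\big(h+\sigma+\sigma\log L-\eta\epsilon/2+o(1)\big).$$
Put $c=\eta\epsilon/4$. For small $\sigma$ and large $n$, such $y$ satisfy $p(y)\le e^{-cn}\max_sQ_s(y)$. So, for each $\theta$, their total $p$-probability is at most $me^{-cn}$.

We also need the usual bound for Dirichlet mixtures (compare [12]):
$$\ell(\theta)\le M_K(y)\exp\big(CK^2\log(2+n/K^2)\big).\tag{13}$$
To check it, fix a path and a row. The product $\prod P_e^{N_e}$ is at most $\prod N_e!/n_i!$. Its prior mean is $\prod(\alpha)_{N_e}/(\kappa)_{n_i}$, in rising factorials. Now
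$$(\alpha)_N\ge\min(\alpha,1)\frac{N!}{N+1},\qquad(\kappa)_{n_i}\le n_i!\binom{n_i+\lceil\kappa\rceil}{n_i}.$$
Multiply over the rows, use concavity of the logarithm, and sum over paths. This gives (13).

For small $\delta$ and $K^2\le\delta n$, (13) bounds the posterior density of $P$ relative to $\rho_K$ by $e^{cn/2}$. By Fubini's theorem, the $p$-integral of the left side of (12) over $\mathcal T_n$ is at most $n\,m\,e^{-cn/2}$. This proves (12), and hence entropy consistency.

The $\bar d$ assertion now follows from Theorem 1 and the definition of a finitely determined process. •

**Proof of Theorem 4** We choose integers $0=K_0<K_1<\cdots$ inductively and put $n_j=\lceil K_j^{3/2}\rceil$. Up to normalization, the weights are
$$w_{K_j}=2^{-j},\qquad w_K=2^{-K}e^{-n_j}\quad(K_{j-1}<K<K_j).$$

Suppose that $K_{j-1}$ has been chosen. Lemma 13, with $B$ equal to the whole state space, shows that $M_K(\mathcal Y_n)$ is exponentially small for $K\le K_{j-1}$. So there is $c\in(0,1/2]$ such that the following hold at $n=n_j$, with $p$-probability tending to one as $K_j\to\infty$:
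$$\sum_{K\le K_{j-1}}M_K(y)\le e^{-cn}p(y),\qquad\sum_K2^{-K}M_K(y)\le e^{n/2}p(y),\qquad M_{K_j}(y)\ge e^{-cn/2}p(y).$$
The first two follow from Markov's inequality. The third follows from (8), applied to a fixed Markov approximation with $H_k-H(p)<c/4$, because $K_j\log n_j=o(n_j)$.

Choose $K_j$ so that all three hold with probability at least $1-2^{-j}$, and so that $2^{j+1}e^{-cn_j/2}\le1/j$. By Borel–Cantelli, almost surely $\Pi_{n_j}(K<K_j)\le1/j$ for all large $j$. Hence $n/K^2\to0$ in posterior probability along these times.

Fix $\zeta$. By Lemmas 10(a) and 12, which do not use B2, the event $\{K^2\ge n,\ |F|\ge n/K\}$ is negligible. Thus $|F|/K\to0$ in posterior probability along $n_j$. Lemma 9 gives, with posterior probability arbitrarily close to one,
$$\sum_{i\in F}\pi_i\le R\,\frac{n+|F|\kappa}{K\kappa}\longrightarrow0 .$$
By Lemma 12, $p^\theta(z)\ge(1-o(1))((1-\zeta)/L)^{|z|}$ for every word $z$. The probabilities of the words of each length sum to one, and $\zeta$ is arbitrary. The theorem follows. •
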